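# Cliquewidth three is the threshold for the switch-all rule in discrete strategy improvement

Claude

*Autonomous unpublished manuscript*

**Abstract.** Canavoi, Grädel and Rabinovich showed that Friedmann's exponential counterexamples for the switch-all rule have cliquewidth at most ten. We determine how far this bound can be lowered. We construct parity games of cliquewidth at most three, with $13n+1$ vertices, on which switch-all needs at least $2^n$ iterations from a suitable initial strategy. On every game of cliquewidth at most two, it needs only polynomially many. The same threshold holds for the least-recently-considered rule that cycles through the vertices, with a suitable order in the lower bound. The polynomial bound also covers switch-best and, in expectation, random-edge and switch-half.

## 1 Introduction

The discrete strategy improvement algorithm of Vöge and Jurdziński [11] solves a parity game by repeated local changes to a strategy of Player 0. Friedmann [7] proved that it can need exponentially many iterations under its default rule, switch-all. Later work gave exponential bounds for the rules of Cunningham [1] and Zadeh [4], and showed that predicting a switch-all run is PSPACE-complete [6].

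Canavoi, Grädel and Rabinovich [2] examined how complicated the graphs behind Friedmann's lower bounds are. Among their six measures, cliquewidth is the only one that stays small on the examples for both switch-all and Zadeh's rule. They obtained the bound 10 for switch-all and 7 for least-recently-considered. Parity games of bounded cliquewidth are solvable in polynomial time [9], so strategy improvement fails on games that are known to be easy.

This leaves open at which cliquewidth the failure begins. We know of no published improvement of these two bounds, and of no polynomial iteration bound for cliquewidth two. Similar threshold questions have been studied for local search and pathwidth [8]. We prove the following.

**Theorem 1.** *For every $n\ge1$ there are a parity game with $13n+1$ vertices and cliquewidth at most three, and an initial strategy, from which switch-all makes at least $2^n$ steps. The same holds for the vertex version of least-recently-considered, with a suitable order of the vertices.*

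**Theorem 2.** *On a parity game with $N$ vertices and cliquewidth at most two, from any initial strategy,*

- *switch-all and switch-best make $O(N^6)$ steps;*
- *least-recently-considered makes $O(N^8)$ steps, for every order;*
- *random-edge and switch-half make $O(N^8\log N)$ steps in expectation.*

Our games use three ideas of Friedmann [7]: a single sink, two-vertex cycles that store bits, and a deceleration lane that delays their closing. With three colours, our bit cycles get no edges to the higher layers that would normally reset them. We therefore add a second cycle to each layer, which opens the bit cycle before the carry arrives.

For Theorem 2 we compare two valuations and look at the vertices that gained most. They contain a set that Player 1 is forced to leave, similar to Fearnley's snares [5]. At cliquewidth two, all such sets in a strongly connected component must use one fixed complete bipartite subgraph. This limits how often they can occur.

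## 2 The strategy improvement algorithm

A parity game is played on a finite directed graph $(V_0\cup V_1,E)$ without terminal vertices. Player 0 wins a play if the highest priority seen infinitely often is even. As usual for this algorithm, the priority function $\Omega$ is injective and strategies are positional.

The *weight* of a vertex is $w(v)=(-2)^{\Omega(v)}$, and the weight of a set is the sum over its members. Two sets therefore compare according to the highest priority at which they differ.

Given strategies $\sigma,\tau$ of Players 0 and 1, the play from $v$ runs into a cycle. Let $z$ be the vertex of highest priority on that cycle, and let $\pi$ be the part of the play before its first visit to $z$. The value of the play is
$$\Big(w(z),\ \sum_{u\in\pi,\ \Omega(u)>\Omega(z)}w(u),\ \pm|\pi|\Big),$$
with the sign $-$ if $\Omega(z)$ is even and $+$ otherwise. Values are ordered lexicographically, and $\mathrm{val}_\sigma(v)$ is the minimum over all $\tau$. We call $v$ a *top* if $z=v$ for a minimising play.

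An edge $(v,u)$ with $v\in V_0$ is *improving* if $\mathrm{val}_\sigma(u)>\mathrm{val}_\sigma(\sigma(v))$. While there is an improving edge, the algorithm makes a *step* to a strategy $\sigma'$ with $\mathrm{val}_\sigma(\sigma'(v))\ge\mathrm{val}_\sigma(\sigma(v))$ for all $v\in V_0$. We use three facts from [11]; see also [7, Section 3].

- **(F1)** One counterstrategy $\tau$ attains the minimum at all vertices. At every $v\in V_1$ that is not a top, it chooses a successor of least value.
- **(F2)** No step decreases the value of any vertex.
- **(F3)** A strategy without improving edges has the greatest possible value at every vertex.

*Switch-all* moves every vertex that has an improving edge to a best successor. *Switch-best* [10] passes to a strategy that cannot be improved within the subgame of edges at least as good as the current ones. *Random-edge* applies a random improving switch. *Switch-half* applies one at each improvable vertex with probability $1/2$.

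*Least-recently-considered* goes cyclically through a fixed list. In the *vertex version*, which is the one described in [2], the list contains the vertices of Player 0, and each in turn moves to a best successor. Theorem 2 also holds if the list contains edges.

## 3 Cliquewidth of directed graphs

We use the standard definition [3]. A graph has cliquewidth at most $k$ if it can be built from single vertices, using $k$ colours, by the following operations, where $a\neq b$:

- disjoint union;
- recolouring $a\Rightarrow b$;
- the connection $a\to b$, which adds all edges from colour $a$ to colour $b$.

Loops are disregarded. Passing to an induced subgraph does not increase cliquewidth.

Call a vertex set $M$ a *module* if every vertex outside $M$ is a successor of all members of $M$ or of none.

**Lemma 3.** *Let $S$ be a strongly connected graph of cliquewidth at most two with at least two vertices. There are a partition of $S$ into at least two modules, and nonempty sets $A,B$ with $A\times B\subseteq E$, such that every closed walk meeting two of these modules uses an edge of $A\times B$.*

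*Proof.* Take a construction of $S$ with two colours. A recolouring leaves only one colour, so no edge is added after it until the next union. We may thus assume that no recolouring follows the last union.

Consider the maximal subexpressions that are single vertices or end with a recolouring. There are at least two, and their vertex sets partition $S$. Each is monochromatic, so later operations treat its vertices alike, and it is a module.

Outside these subexpressions no vertex changes colour. Let $A,B$ be the final colour classes. Since $S$ is connected, some connection adds edges after the last union, say from $A$ to $B$. Then $A\times B\subseteq E$.

Every edge between different modules joins the two colour classes. A closed walk containing such an edge visits both classes, so it contains an edge from $A$ to $B$. ∎

## 4 A counterexample of cliquewidth three

### 4.1 The games

The game $\mathcal G_n$ consists of layers $1,\dots,n$ and a sink $f_{n+1}$. Layer $p$ contains the lane vertices $t_{2p-1},t_{2p}$ and the eleven other vertices with index $p$ in Table 1.

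The vertices $t_l,s_p,a_p,b_p$ are *followers*. The followers and the vertices $k_p$ are *public*. Public vertices are arranged in the order
$$t_1\prec t_2\prec\{s_1,a_1,b_1\}\prec k_1\prec t_3\prec t_4\prec\{s_2,a_2,b_2\}\prec k_2\prec\cdots,$$
where vertices within braces do not precede one another. Let $P_p$ be the set of public vertices preceding $k_p$. For a follower $u$ in layer $p$, let $R(u)$ consist of the public vertices preceding $u$ together with $f_p,\dots,f_{n+1}$.

| Vertex | Player | Priority | Successors |
|---|---|---|---|
| $t_l$ | 0 | $16n+2-2l$ | $R(t_l)$ |
| $s_p$ | 0 | $12p-9$ | $R(s_p)$ |
| $a_p$ | 0 | $12p-5$ | $b_p$ and $R(a_p)$ |
| $b_p$ | 0 | $12p-3$ | $c_p$ and $R(b_p)$ |
| $c_p$ | 1 | $12p-2$ | $a_p,\ g_p$ |
| $g_p$ | 1 | $16n+6p$ | $s_p$ |
| $d_p$ | 0 | $12p-1$ | $e_p$ and $P_p$ |
| $e_p$ | 1 | $12p$ | $d_p,\ h_p$ |
| $h_p$ | 1 | $16n+6p-2$ | $P_p$ |
| $o_p$ | 1 | $16n+6p-3$ | $e_p$ |
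| $f_p$ | 1 | $16n+6p-4$ | all other vertices of layers $1,\dots,p$ |
| $k_p$ | 0 | $12p-7$ | $f_{p+1},\dots,f_{n+1}$ |
| $f_{n+1}$ | 1 | $1$ | $f_{n+1}$ |

*Table 1: The game $\mathcal G_n$.*

Priorities up to $12n$ are *small*. Above them lie the even lane priorities, which decrease along the lane. Above those come $f_1,o_1,h_1,g_1,f_2,\dots$ in increasing order, and of these only the $o_p$ are odd.

The *bit cycle* $d_pe_p$ and the *reset cycle* $a_pb_pc_p$ both have positive weight. Reset cycle $p$ is *closed* under $\sigma$ if $\sigma(a_p)=b_p$ and $\sigma(b_p)=c_p$.

**Lemma 4.** *The graph of $\mathcal G_n$ has cliquewidth at most three.*

*Proof.* We add the layers in increasing order. Public vertices end up with colour 1 and all others with colour 2, while colour 3 is temporary. Layer $p$ is added in four stages.

1. For $l=2p-1,2p$, add $t_l$ with colour 3 and apply $3\to1$ and $3\Rightarrow1$.

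2. In a separate graph, create $a_p,b_p,c_p$ with colours $3,1,2$, and apply $3\to1$, $1\to2$, $2\to3$ and $1\Rightarrow3$. Add a separately built edge $(g_p,s_p)$ with colours $1,3$, and apply $2\to1$ and $1\Rightarrow2$. Now $s_p,a_p,b_p$ have colour 3 and $c_p,g_p$ have colour 2. Take the union with the main graph and apply $3\to1$ and $3\Rightarrow1$.

3. In a separate graph, create $d_p,e_p$ with colours $3,2$ and apply $3\to2$. Add $h_p$ with colour 3 and apply $2\to3$. Add $o_p$ with colour 1 and apply $1\to2$ and $1\Rightarrow2$. Take the union with the main graph and apply $3\to1$ and $3\Rightarrow2$.

4. Add $f_p$ with colour 3 and apply $1\to3$. Add $k_p$ with colour 1 and apply $3\to1$, $3\to2$ and $3\Rightarrow2$.

Finally, add $f_{n+1}$ with colour 3 and apply $1\to3$. This produces exactly the edges of Table 1, apart from the loop. ∎

We next compute the values of strategies that encode a counter state. Let $x=(x_1,\dots,x_n)$ be a binary number with least significant bit $x_1$, and put $x_{n+1}=1$. Let $\varphi(p)$ be the least $q\ge p$ with $x_q=1$, and let
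$$\beta_p=\sum_{p\le q\le n,\ x_q=1}\big(w(f_q)+w(k_q)\big).$$
The numbers $\beta_p$ are nonincreasing in $p$.

Layer $p$ is *on* if $d_p$ points to $e_p$, or if reset cycle $p$ is closed and $d_p$ points to $a_p$ or $b_p$. Otherwise it is *off*. A strategy *represents* $x$ if:

- each $k_p$ points to $f_{\varphi(p+1)}$;
- each follower points to a preceding follower, along its reset cycle, or to $f_{\varphi(1)}$;
- each $d_p$ points to $e_p$ or to a follower;
- every layer $p$ with $x_p=1$ is on.

We write $\approx_p$ for equality of weights after all vertices of priority below $\Omega(f_p)$ have been discarded.

**Lemma 5.** *Let $\sigma$ represent $x$. All plays under an optimal counterstrategy reach the sink. Writing $[v]$ for the weight of the play from $v$ before the sink, we have:*

*(a) If $x_p=1$, then $[f_p]=\beta_p$. Player 1 moves from $c_p$ to $g_p$ exactly if reset cycle $p$ is closed.*

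*(b) If $u\in P_p\cup\{c_p\}$, then $[u]\approx_p\beta_p$, unless $u$ lies on the closed reset cycle $p$. In that case $[u]\approx_p\beta_p+w(g_p)$.*

*(c) If layer $p$ is on, then $[e_p]\approx_p\beta_p+w(h_p)$. If it is off, Player 1 moves from $e_p$ to $d_p$.*

*(d) If $x_p=0$, then $[f_p]\approx_p\beta_p+w(f_p)$ when layer $p$ is on, and $[f_p]\approx_p\beta_p+w(f_p)+w(o_p)$ when it is off.*

*Proof.* We define a strategy $\tau$ and then prove that it is optimal. At $c_p$ it moves as in (a). At $e_p$ it moves to $h_p$ exactly if layer $p$ is on. At $f_p$ with $x_p=1$, $p\le n$, it moves to $k_p$.

The play from a follower then descends through followers, possibly passing vertices $c_q$ and $g_q$, until it reaches $f_{\varphi(1)}$. From there it visits the pairs $f_q,k_q$ with $x_q=1$ and ends in the sink. This gives (a) and (b).

At $h_p$, and at $f_p$ with $x_p=0$, let $\tau$ choose a successor of least weight $[\cdot]$. We make these choices layer by layer, so the plays from the successors are already determined. Since $[s_p]\approx_p\beta_p$, we get $[h_p]\approx_p\beta_p+w(h_p)$, and (c) follows. By induction on $p$, every vertex in a layer below $p$ has weight $\approx_p\beta_p$.

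We check that $\tau$ chooses a least successor everywhere.

- *At $c_p$.* If the reset cycle is not closed, then $[a_p]\approx_p\beta_p$, so $[a_p]<[g_p]$. If it is closed, then $[a_p]-[g_p]$ is the positive weight of the cycle.
- *At $e_p$.* If the layer is off, then $[d_p]\approx_p\beta_p$, so $[d_p]<[h_p]$. If $\sigma(d_p)=e_p$, then $[d_p]-[h_p]$ is the positive weight of the bit cycle. In the remaining case $[d_p]\approx_p\beta_p+w(g_p)$, so again $[d_p]>[h_p]$.
- *At $f_p$.* Every successor other than $k_p$ and $o_p$ has weight $\approx_p\beta_p$ or greater. So does $o_p$ if the layer is on, since $w(h_p)+w(o_p)>0$. If the layer is off, then $[o_p]\approx_p\beta_p+w(o_p)$. Finally, $[k_p]\approx_p\beta_{p+1}$. Thus $k_p$ is least when $x_p=1$, and (d) holds when $x_p=0$.

Hence $[v]\le w(v)+[u]$ for every edge $(v,u)$ that is consistent with $\sigma$ and does not start at the sink. Summing along a cycle shows that every such cycle has nonnegative weight, so its highest priority is even. Summing along a path shows that no path from $v$ to the sink weighs less than $[v]$. The sink has priority 1, so $\tau$ is optimal. ∎

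From now on, "better" means of larger weight $[\cdot]$. Lemma 5 has the following consequence.

> **(∗)** If all layers $q$ with $x_q=0$ are off, then the best of $f_p,\dots,f_{n+1}$ is $f_{\varphi(p)}$, and its weight is at most $\beta_1$. Moreover, $t_1$ is better than every $f_q$ and every $k_q$.

### 4.2 The switch-all rule

Let $i$ be the least index with $x_i=0$. For $1\le j\le2i+1$, define $\sigma_{x,j}$ by Table 2. We also use $\sigma_{x,1}$ when all bits are set.

| Vertex | Successor under $\sigma_{x,j}$ |
|---|---|
| $k_p$ | $f_{\varphi(p+1)}$ |
| $t_1$ | $f_{\varphi(1)}$ |
| $t_l$, $l\ge2$ | $t_j$ if $j<l$; $b_p$ if $l=2p+1<j$; otherwise $t_{l-1}$ |
| $s_p$ | $t_{\min(j,2p)}$ |
| $b_p$ | $t_j$ if $j\le2p$; otherwise $c_p$ |
| $a_p$ | $t_{\min(j,2p)}$ if $j\le2p+1$; otherwise $b_p$ |
| $d_p$, $x_p=0$ | $t_j$ if $j\le2p$; otherwise $e_p$ |
| $d_p$, $x_p=1$ | $e_p$ if $j\le2p+2$; otherwise $b_p$ |

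*Table 2: The strategies during one increment.*

These strategies represent $x$. Reset cycle $p$ is closed exactly if $j\ge2p+2$. The layers with $x_p=0$ are off, except for layer $i$ when $j=2i+1$.

Define $\sigma_{x,2i+2}$ by the same table with $j=2i+2$, except that all vertices of $P_i$ point to $f_i$.

**Lemma 6.** *Under $\sigma_{x,j}$ with $j\le2i+1$, the following hold whenever the named vertices exist.*

*(a) For $l\le j+1$, the vertex $t_l$ is better than all public vertices preceding it.*

*(b) If $j=2p$, the best vertex of $P_p$ is $t_{2p}$. If $j>2p$, it is $b_p$. In both cases $c_p$ is better than all of $P_p$.*

*(c) The best public vertex is $t_{j+1}$. If $j<2p$, it is also better than $c_p$, and better than $e_p$ when $x_p=0$.*

*Proof.* Every $k_p$ is worse than $t_1$. We prove (a) and (b) together along $\prec$.

Suppose that $j\ge2p$ and that (a) holds for $t_{2p}$. The vertex $s_p$ points to $t_{2p}$ and is worse than it. For the reset cycle there are three cases.

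- If $j=2p$, then $a_p$ and $b_p$ point to $t_{2p}$ and are worse than it, while $[c_p]=[t_{2p}]+w(a_p)+w(c_p)>[t_{2p}]$.
- If $j=2p+1$, then $[a_p]<[t_{2p}]<[b_p]<[c_p]$, and these plays differ only in small priorities.
- If $j\ge2p+2$, the cycle is closed and $[t_{2p}]<[a_p]<[b_p]<[c_p]$.

This gives (b). A lane vertex $t_l$ with $2\le l\le j+1$ points to the best vertex preceding it, except when $l=j=2p+1$. In that case its successor differs from the best one only in small priorities. Since $t_l$ has an even priority that is not small, (a) follows.

All followers after $t_{j+1}$ point to $t_j$ and have smaller weight $w$ than $t_{j+1}$. The plays from the vertices $c_p$ and $e_p$ in (c) reach $t_j$ through small priorities only. This gives (c). ∎

**Lemma 7.** *Switch-all passes through $\sigma_{x,1},\sigma_{x,2},\dots,\sigma_{x,2i+2},\sigma_{x+1,1}$.*

*Proof.* **The steps with $j\le2i$.** By (∗), the vertices $t_1$ and $k_p$ keep their successors, and no other vertex moves to an $f_q$. Lemmas 5 and 6 determine the remaining best successors.

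- A lane vertex $t_l$ with $l>j+1$ chooses $t_{j+1}$. For $2\le l\le j+1$ it chooses $t_{l-1}$, unless $l=2p+1\le j$, in which case it chooses $b_p$.
- The vertex $s_p$ chooses $t_{\min(j+1,2p)}$.
- If $j<2p$, both $a_p$ and $b_p$ choose $t_{j+1}$. If $j\ge2p$, then $b_p$ chooses $c_p$, while $a_p$ chooses $t_{2p}$ for $j=2p$ and $b_p$ for $j>2p$.
- If $x_p=0$, then $d_p$ chooses $t_{j+1}$ for $j<2p$. For $j=2p$ it chooses $e_p$, since $[e_p]=[t_{2p}]+w(d_p)+w(e_p)$.
- If $x_p=1$, then $d_p$ chooses $e_p$ unless reset cycle $p$ is closed. If it is closed, $d_p$ chooses $b_p$, since $w(g_p)>w(h_p)$.

These choices form $\sigma_{x,j+1}$.

**The step with $j=2i+1$.** Layer $i$ is now on, so $[f_i]\approx_i\beta_i+w(f_i)$. Reset cycle $i$ is not closed. Hence every other successor of a vertex in $P_i$ has weight $\approx_i\beta_i$ or smaller, and all of $P_i$ moves to $f_i$.

The vertex $d_i$ stays at $e_i$ by Lemma 5(b) and (c). The other vertices of Player 0 have no edge to $f_i$ and choose as in the list above. We obtain $\sigma_{x,2i+2}$.

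**The last step.** The strategy $\sigma_{x,2i+2}$ represents $y=x+1$, and no reset cycle is closed. For $p<i$, the vertex $d_p$ points to $b_p$, so layer $p$ is now off. Thus exactly the layers with $y_p=1$ are on.

The plays from all followers, from all $c_p$, and from all $e_p$ with $y_p=0$ reach $f_i$ through lane vertices and small priorities. Only the play from $t_1$ itself contains $t_1$. Since $t_1$ has the highest lane priority, it is better than all the others.

Together with (∗), this shows that all followers other than $t_1$, and all $d_p$ with $y_p=0$, move to $t_1$. The remaining vertices stay. The result is $\sigma_{y,1}$. ∎

Starting from $\sigma_{0,1}$, the algorithm performs $2^n-1$ increments of at least four steps each. With Lemma 4, this proves Theorem 1 for switch-all.

### 4.3 The least-recently-considered rule

List the vertices of Player 0 as follows. For $p=n,\dots,1$, take
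$$d_p,\ b_p,\ a_p,\ t_{2p+1},\ s_p,\ t_{2p},$$
omitting $t_{2n+1}$. Then take $t_1$, and finally $k_1,\dots,k_n$. One pass through the list is a *sweep*.

For $j\le2i$, obtain $\sigma'_{x,j}$ from $\sigma_{x,j}$ by two changes, where $p\ge1$. If $j=2p+1$, let $a_p$ and $t_{2p+1}$ point to $b_p$. If $j=2p+2$, let $d_p$ point to $b_p$. These strategies represent $x$, and the proof of Lemma 6 applies to them.

**Lemma 8.** *For $j<2i$, one sweep leads from $\sigma'_{x,j}$ to $\sigma'_{x,j+1}$. Two sweeps lead from $\sigma'_{x,2i}$ to $\sigma_{x+1,1}$.*

*Proof.* Let $j<2i$. The switches described below preserve the representation of $x$ and the set of layers that are on, so (∗) applies throughout.

When a vertex is considered, the plays from its successors other than the $f_q$ contain no vertex switched earlier in the sweep. The only exceptions are $b_p$ as a successor of $a_p$, and $a_p,b_p$ as successors of $t_{2p+1}$. So all vertices other than $a_p$ and $t_{2p+1}$ choose as in the list in Lemma 7. For these two there are three cases.

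- If $j<2p$, then $b_p$ has just moved to $t_{j+1}$ and is worse than it. So $a_p$, and then $t_{2p+1}$, move to $t_{j+1}$.
- If $j=2p$, then $b_p$ has just moved to $c_p$ and is better than $t_{2p}$. So both move to $b_p$.
- If $j>2p$, both stay.

This gives $\sigma'_{x,j+1}$.

The sweep from $\sigma'_{x,2i}$ proceeds in the same way until $d_i$ moves to $e_i$. At that moment $[f_i]\approx_i\beta_i+w(f_i)$, and by (F2) this weight never drops. To bound the other weights from above during the rest of the sweep, let Player 1 keep the counterstrategy of that moment, except that $f_i$ moves to $k_i$.

Consider the turn of a vertex in $P_i$. Each of its successors other than $f_i$ is of one of three kinds.

- Its play is unchanged, and its weight is $\approx_i\beta_i$ or smaller.
- It is a vertex $a_p$ or $b_p$ that already points to $f_i$, and is therefore worse than $f_i$.
- It is a vertex $f_q$ with $q>i$ and $x_q=0$. Its play contains $o_q$ but neither $h_q$ nor $g_q$, so its weight is less than $\beta_q$.

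Here we use that the $k_p$ come last and in increasing order, so the plays from $f_q$ with $p<q<i$ are still unchanged at the turn of $k_p$. Hence every vertex of $P_i$ moves to $f_i$.

Meanwhile $t_{2i+1}$, if it exists, moves to the better of $a_i,b_i$. Each $d_p$ with $p<i$ stays at $b_p$, since the plays from its successors are unchanged at its turn. The $k_p$ with $p\ge i$ stay by (∗).

The resulting strategy represents $x+1$, has no closed reset cycle, and has exactly the layers of set bits on. Again $t_1$ lies on the play from no other follower. The next sweep therefore makes the same choices as the last step of Lemma 7, since $a_p$ and $b_p$ are still worse than $t_1$ after moving to it. ∎

As $\sigma'_{x,1}=\sigma_{x,1}$, this rule also runs through all counter values, with at least two steps per increment. The proof of Theorem 1 is complete.

## 5 Games of cliquewidth two

### 5.1 Rounds

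An edge $(v,u)$ with $v\in V_0$ is *served* in a step from $\sigma$ to $\sigma'$ if $\mathrm{val}_\sigma(u)\le\mathrm{val}_{\sigma'}(\sigma'(v))$. By (F2), this holds if the edge is not improving for $\sigma$, or if $v$ moves to $u$ or to a best successor. A *round* is a sequence of consecutive steps in which every edge of Player 0 is served.

**Theorem 9.** *On a game with $N$ vertices and cliquewidth at most two, every run of strategy improvement contains $O(N^6)$ disjoint rounds.*

Cut the run greedily into rounds. Let $\sigma_t$ be the strategy after $t$ rounds, with valuation $\mathrm{val}_t$ and optimal counterstrategy $\tau_t$. By (F2), every edge $(v,u)$ of Player 0 satisfies
$$\mathrm{val}_{t-1}(u)\le\mathrm{val}_t(\sigma_t(v)).\tag{1}$$
Suppose a round leaves the valuation unchanged on a set that is closed under successors. By (1), no edge from that set is improving afterwards, and by (F3) the valuation there is final.

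Order the strongly connected components so that every initial segment is closed under successors. Split the run at the times when the valuation becomes final on these segments. Also remove the fewer than $N^2$ rounds in which the first component of some value changes.

Apart from at most one last round, this leaves $O(N^2)$ intervals, which we call *phases*. Each phase has a component $S$ and a set $U\supseteq S$, closed under successors, such that:

- the valuation is constant on $U\setminus S$;
- all first components are constant;
- every round changes the valuation on $S$.

We fix a phase and show that its length is $O(N^4)$.

Let $q$ be a priority or $\infty$. For $v\in U$, obtain $\nu_t^q(v)$ from $\mathrm{val}_t(v)$ by dropping the third component and discarding from the second all vertices of priority below $q$. This truncation preserves weak inequalities.

Call a time $t$ *$q$-calm* if $t-1$ and $t$ belong to the phase and $\nu^q_{t-1}=\nu^q_t$. At such a time, (1) shows that $\sigma_t(v)$ maximises $\nu^q_t$ among the successors of $v$. By (F1), $\tau_t(v)$ minimises it whenever $v$ is not a top.

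**Lemma 10.** *For each $q$, at most $N^2$ different maps $\nu^q_t$ occur at $q$-calm times.*

*Proof.* We omit the superscript $q$. Additions and subtractions act on second components.

If $v$ is not a top and $v'$ is its successor under $\sigma_t$ or $\tau_t$, then
$$\nu_t(v)=\nu_t(v')+\gamma(v).\tag{2}$$
Here $\gamma(v)=w(v)$ if $\Omega(v)$ is at least $q$ and exceeds the highest priority on the cycle reached from $v$. Otherwise $\gamma(v)=0$. The number $\gamma(v)$ is constant during the phase.

Let $s<t$ be calm times with $\nu_s\ne\nu_t$. Put $\delta=\nu_t-\nu_s\ge0$, let $\Delta>0$ be the maximum of $\delta$ on $U$, and let $D$ be the set where it is attained. Then $D\subseteq S$. Moreover, $D$ contains no top, because a top has second component zero throughout the phase.

Define a graph $H$ by giving each $v\in D\cap V_0$ its edge to $\sigma_t(v)$, and each $v\in D\cap V_1$ its edges to all successors minimising $\nu_s$.

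For an edge $(v,u)$ of $H$, the vertices $u$ and $v$ have the same first component, and (2) gives
$$\nu_t(u)\ge\nu_t(v)-\gamma(v),\qquad\nu_s(u)\le\nu_s(v)-\gamma(v).$$
Indeed, for $v\in V_0$ the first relation is an equality and the second follows from maximality at time $s$. For $v\in V_1$ the second is an equality and the first follows from minimality at time $t$.

Thus $\delta(u)\ge\Delta$, and both relations must be equalities. So $u\in D$, and *every edge of $H$ is an optimal choice for its owner under both $\nu_s$ and $\nu_t$*.

Let $C$ be a strongly connected component of $H$ that no edge of $H$ leaves. Every vertex of $C$ lies on a simple cycle of $H$, and the numbers $\gamma(v)$ sum to zero along such a cycle. Their nonzero absolute values are distinct powers of two, so they all vanish. Hence $\nu_s$ has a constant value $\kappa$ on $C$, and $\nu_t$ has the value $\kappa+\Delta$ there.

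A play under $(\sigma_t,\tau_t)$ that starts in $C$ reaches a top, so it leaves $C$. It does so along an edge $(e,h)$ outside $H$. Necessarily $e\in V_1$ and $h$ does not minimise $\nu_s$, so
$$\nu_s(h)>\kappa,\qquad\nu_t(h)=\kappa+\Delta.\tag{3}$$
A play under $(\sigma_s,\tau_s)$ also leaves $C$. The moves of $\tau_s$ from $D$ belong to $H$, so $C$ contains a vertex $d\in V_0$ as well.

In particular $|S|\ge2$. (If $|S|=1$, the lemma is thus proved.) Fix modules and sets $A,B$ for $S$ as in Lemma 3, independently of $s$ and $t$.

Suppose $C$ lies in a single module $M$. Since $S$ is strongly connected, some $y\in S\setminus M$ is a successor of all of $M$. Maximality at $d$ gives $\nu_s(y)\le\kappa$, and minimality at $e$ gives $\nu_s(y)\ge\kappa$. Then $(e,y)$ is an edge of $H$ that leaves $C$, a contradiction.

So $C$ meets two modules, and by Lemma 3 it contains an edge $(a,b)\in A\times B$ of $H$. For a time $r$, define
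$$m^+(r)=\big|\{v\in U:\nu_r(v)>\max_B\nu_r\}\big|,\qquad m^-(r)=\big|\{v\in U:\nu_r(v)>\min_B\nu_r\}\big|.$$

Assume $a\in V_0$. All of $B$ are successors of $a$, and $b$ is an optimal choice at both times. Therefore $\max_B\nu_s=\kappa$ and $\max_B\nu_t=\kappa+\Delta$. Since $\delta\le\Delta$, every vertex counted by $m^+(t)$ is also counted by $m^+(s)$. By (3), the vertex $h$ is counted only at time $s$. Hence $m^+(t)<m^+(s)$.

If $a\in V_1$, the same argument with minima gives $m^-(t)<m^-(s)$.

Different maps at calm times thus have different pairs $(m^+,m^-)\in\{0,\dots,N-1\}^2$. ∎

*Proof of Theorem 9.* A *$q$-interval* is a maximal interval of times in the phase on which $\nu^q$ is constant. It is *long* if it contains at least two times. Every long $q$-interval contains a $q$-calm time. By (F2) and Lemma 10, there are at most $N^2$ long $q$-intervals.

For $q=\infty$, the whole phase is one interval. Now lower $q$ one priority at a time. Within an old interval, each new truncated value has only two possibilities and is nondecreasing, so it changes at most once. Each long interval therefore splits into at most $N+1$ parts, and the number of intervals grows by at most $N^3$.

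At the lowest priority there are thus at most $N^4+1$ intervals, of which at most $N^2$ are long. Within such an interval only third components change, and every round changes at least one. Each of them changes at most $N-1$ times, so the interval contains at most $N^2$ times.

The phase therefore has length $O(N^4)$, and there are $O(N^2)$ phases. ∎

### 5.2 The individual rules

*Proof of Theorem 2.* Every step of switch-all is a round. The same is true of switch-best: an edge that was improving for $\sigma$ is not improving for $\sigma'$, and is therefore served by (F2).

Least-recently-considered serves every edge in each pass through its list, so it completes a round within $O(N^2)$ steps.

Under random-edge and switch-half, a given edge is served in each step with probability $\Omega(N^{-2})$, whatever the history. By a union bound, a round has expected length $O(N^2\log N)$. Theorem 9 now gives all the stated bounds. ∎

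**Remark 11.** Some condition on the rule is necessary, as a classical shortest-path example shows. Take a transitive tournament $v_1,\dots,v_m,v_{m+1}$, which has cliquewidth two. Let Player 0 own all vertices, give $v_l$ priority $2l$ for $l\le m$, and make $v_{m+1}$ a sink of priority 1. Start with all vertices pointing to the sink, and always move the first improvable vertex to its best successor.

When a new best target appears after $v_l$, this rule optimises $v_1,\dots,v_{l-1}$ towards it, switches $v_l$, and then optimises them again towards $v_l$. It makes $2^{m-1}-1$ steps.

Table 3 compares our results with the bounds of [2]. For its last three rules we prove only the polynomial bound, so their exact thresholds remain open. We make no claim about random-facet, least-entered or snare memorisation.

| Rule | Cliquewidth bound in [2] | Polynomial up to | Exponential at |
|---|---|---|---|
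| switch-all | 10 | 2 | 3 |
| least-recently-considered | 7 | 2 | 3 (vertex version) |
| switch-best | 18 | 2 | – |
| random-edge | 12 | 2 (in expectation) | – |
| switch-half | not listed | 2 (in expectation) | – |

*Table 3: The last two columns give the cliquewidth bounds proved here.*
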